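# Variability, Error and Universality of Single Linkage Dendrograms in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Gromov-Hausdorff distance between the single linkage dendrograms of two samples measures how far either is from the dendrogram of the underlying space. For measures comparable to volume on a compact manifold of dimension $D\ge2$, possibly with boundary and with several components, the answer is negative. With probability tending to one, the error has order $(\log n/n)^{1/D}$, whereas two independent samples of size $n$ give dendrograms at distance between $cn^{-1/D}$ and $C(\log\log n/n)^{1/D}$. For closed manifolds with a continuous positive density we prove more. After rescaling, the dendrogram of each component approaches a deterministic sequence of ultrametric spaces that depends only on $D$. For sample sizes $n$ and $\lambda n$, the ratio of the distance to the error tends to $|1-\lambda^{-1/D}|$. In this setting the bootstrap underestimates the error, and a subsample of size $n/2^D$ estimates it consistently.

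**Keywords:** hierarchical clustering, single linkage, Gromov-Hausdorff distance, resampling, percolation

## 1. Introduction

A common way of judging a clustering is to compute it again from another sample and compare the results. For methods that return one partition, this practice has been examined critically by Ben-David et al. (2006). For hierarchical methods one must first decide how to compare trees built on different sets of points.

Carlsson and Mémoli (2010) do so by treating dendrograms as ultrametric spaces and using the Gromov-Hausdorff distance $d_{GH}$. Write $\mathfrak T^*$ for single linkage and $X_n$ for an i.i.d. sample of size $n$ from $\mu$. They prove that $\mathfrak T^*(X_n)$ converges to a dendrogram $\mathfrak T^*(Z)$ on the components of the support $Z$.

**Theorem 1 (Carlsson and Mémoli, 2010, Theorem 30)** *Suppose $Z$ is a finite disjoint union of compact path-connected sets, and let $\beta(t)$ be the least mass of a ball of radius $t$ centered in $Z$. For all sufficiently small $\zeta>0$ and all $n$,*
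$$P\big(d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(Z))>\zeta\big)\le e^{-n\beta(\zeta/4)}/\beta(\zeta/4).$$

In their §3.5 they motivate $d_{GH}$ with a possible application: comparing the dendrograms of two samples, perhaps of different sizes, to learn whether enough data have been collected. They do not analyze this procedure, and we know of no later analysis. We therefore ask:

*Does the distance between two sample dendrograms measure their distance to the limit?*

We call the first distance the *variability* and the second the *error*.

### 1.1 Samples of Equal Size

Let $\mu$ be comparable to volume on a compact manifold of dimension $D\ge2$; Definition 2 gives the precise class. The error then has order $(\log n/n)^{1/D}$. It is caused by small groups of points that happen to be surrounded by empty space. These groups form spurious branches, and they occur in unrelated places in two independent samples. One might thus expect the variability to have the same order. This is the bound given by stability (Carlsson and Mémoli, 2010, Theorem 28), and we know of no better one in the literature. The rates of Chazal et al. (2015) for persistence diagrams and the subsampling method of Fasy et al. (2014) also pass through stability and the Hausdorff distance.

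Theorem 9 shows that, with probability tending to one,
$$c\,n^{-1/D}\le d_{GH}\big(\mathfrak T^*(X_n),\mathfrak T^*(X'_n)\big)\le C\Big(\frac{\log\log n}{n}\Big)^{1/D}.$$
The variability is thus a vanishing fraction of the error. The two samples produce nearly the same spurious branches, including the rarest ones.

### 1.2 Universality and Samples of Different Sizes

Much is known about one number attached to $\mathfrak T^*(X_n)$, its diameter, which is the longest edge of the minimal spanning tree. See Penrose (1999, 2003) for strong laws and Penrose and Yang (2024) for fluctuations. Such results bound a Gromov-Hausdorff distance between two dendrograms from below. An upper bound requires matching all their branches at once.

For a closed connected manifold of dimension $D\ge2$ with a continuous positive density, Theorem 12 extends the law of large numbers, in probability, from the diameter to the entire tree. At the scale of its diameter, the tree is asymptotically deterministic, and it depends on the space only through $D$ and the minimum of the density. This differs from the universality of Bobrowski and Skraba (2024), which concerns the empirical distribution of persistence ratios. The distance $d_{GH}$ is sensitive to a single exceptional branch.

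For closed manifolds with such densities, connected or not, Corollary 13 then gives the limiting ratio of variability to error for any fixed ratio of sample sizes.

### 1.3 Organization of the Paper

In §2 we fix terminology. In §3 we split a random dendrogram into a trunk and branches and give a criterion for matching branches. Samples of equal size are treated in §4 and universality in §5, and §6 lists open points. Appendix A collects notation. The two central counting arguments are in the main text, and the other proofs are in Appendix B.

## 2. Background and Notation

Balls $B(z,t)$ are closed. A *$t$-chain* is a finite sequence of points whose consecutive distances are at most $t$. A set is *$t$-connected* if any two of its points are joined by a $t$-chain inside it. For a finite metric space $X$, single linkage gives $\mathfrak T^*(X)=(X,u_X)$, where $u_X(x,y)$ is the least $t$ for which a $t$-chain joins $x$ to $y$.

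A *correspondence* $R\subset X\times Y$ is a relation that projects onto both factors. Its *distortion* is the maximum of $|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in R$, and $d_{GH}(X,Y)$ is half the least distortion. Transporting chains along $R$ shows that its distortion for $u_X,u_Y$ is at most its distortion for $d_X,d_Y$ (Carlsson and Mémoli, 2010, proof of Proposition 26). In particular, for finite subsets of one space,
$$d_{GH}(\mathfrak T^*(X),\mathfrak T^*(Y))\le d_H(X,Y),\tag{1}$$
where $d_H$ is the Hausdorff distance. We write $tU$ for the space $U$ with distances multiplied by $t$.

**Definition 2** *Let $D\ge2$. A compact metric space $(Z,d)$ with a Borel probability measure $\mu$ is* regular *of dimension $D$ if there are $c_0\ge1$ and $t_0>0$ such that:*

- *(R1) every point has an open neighborhood bi-Lipschitz homeomorphic to a relatively open subset of a closed half-space of $\mathbb R^D$;*
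- *(R2) two points at distance $t\le t_0$ are joined by a path of length at most $t+c_0t^2$;*
- *(R3) $t^D/c_0\le\mu(B(z,t))\le c_0t^D$ for all $z\in Z$ and $t\le t_0$.*

*It is* smooth *if, in addition, $Z$ is a closed Riemannian manifold, the ratio of $d$ to the Riemannian distance tends to $1$ uniformly as $d\to0$, and $\mu$ has a continuous positive density $f$.*

**Example 1** Compact connected Riemannian manifolds are regular when given a density bounded away from $0$ and $\infty$. So are compact smooth submanifolds of Euclidean space, with or without boundary, and finite disjoint unions of convex bodies, both with the ambient distance.

A regular space has finitely many components $Z_\alpha$, $\alpha\in\mathcal A$. They are path-connected and more than $t_0$ apart. The limit in Theorem 1 is $\mathfrak T^*(Z)=(\mathcal A,u_{\mathcal A})$, where $u_{\mathcal A}(\alpha,\alpha')$ is the minimum of $\max_i d(Z_{\alpha_i},Z_{\alpha_{i+1}})$ over sequences from $\alpha$ to $\alpha'$.

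Throughout, $n$ is sufficiently large, constants may depend on the space, and *w.h.p.* means with probability tending to one.

## 3. Random Dendrograms: Formulation

In this section $(Z,d,\mu)$ is regular.

### 3.1 Discretization

We use sequences $\epsilon=\epsilon_n>0$ and $L=L_n\in\mathbb N$ such that
$$n\epsilon^D\to\infty,\qquad n\epsilon^D=O(\log n),\qquad K\le L=O(\log n),\qquad Ln\epsilon^D\ge K\log n.\tag{2}$$
The constant $K\ge100$ is fixed in the proof of Lemma 4. Put $\Lambda=L\epsilon$. Since $\Lambda^2=o(\epsilon)$, points at distance $t\le\Lambda$ are joined by a path of length at most $t+\epsilon$.

Let the *net* $\mathcal N\subset Z$ be a maximal set with pairwise distances greater than $\epsilon$. Then $|\mathcal N|\le n$, and the net points within $\epsilon$ of any connected set form a $2\epsilon$-connected set. Partition $Z$ into Borel *cells* $Q_z$, $z\in\mathcal N$, with $B(z,\epsilon/2)\subset Q_z\subset B(z,\epsilon)$.

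Let $S$ be the set of net points whose cells meet $X_n$, so that $d_H(S,X_n)\le\epsilon$. The other net points are *vacant*. The *window* of $a\in\mathcal N$ is $W_a=\mathcal N\cap B(a,3\Lambda)$. Let $m=O(L^D)$ bound the number of net points in a ball of radius $6\Lambda$, and put
$$q_z=e^{-n\mu(Q_z)}\le q:=e^{-n\epsilon^D/(2^Dc_0)},\qquad \theta=(\log n)^{2D+4}/n.$$

**Lemma 3** *Uniformly over $V\subset W\subset\mathcal N$ with $|W|\le2m$,*
$$P(W\setminus S=V)=(1+O(\theta))\prod_{z\in V}q_z\prod_{z\in W\setminus V}(1-q_z).$$

### 3.2 Trunks and Branches

The next lemma is the reason for assuming $D\ge2$.

**Lemma 4** *W.h.p. every $Z_\alpha$ contains a $2\epsilon$-connected set $S_\alpha\subset S$, its* trunk, *such that every path in $Z_\alpha$ of diameter greater than $\Lambda/4$ passes within $\epsilon$ of $S_\alpha$.*

On this event choose $o_\alpha\in S_\alpha$. For $x\in S\cap Z_\alpha$ put
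$$h(x)=u_S(x,o_\alpha),\qquad A(x)=\{y\in S:u_S(x,y)<h(x)\}.$$
The *classes* $A(x)$, $x\ne o_\alpha$, partition $(S\cap Z_\alpha)\setminus\{o_\alpha\}$, and $h$ is constant on each. If $x,y\in S\cap Z_\alpha$ do not lie in a common class, then
$$u_S(x,y)=\max(h(x),h(y)).\tag{3}$$
To count classes we need a local description of them.

**Definition 5** *A nonempty set $A\subset S$ is a* branch *of* height *$h=d(A,S\setminus A)$ if:*

- *(B1) $3\epsilon<h\le\Lambda$ and $\operatorname{diam}A\le\Lambda$;*
- *(B2) $A$ is $t$-connected for some $t<h$;*
- *(B3) an $h$-chain in $S$ leads from $A$ to a point at distance greater than $\Lambda$ from $A$.*

*A branch is* tall *if $60\epsilon<h\le\Lambda/2$ and $\operatorname{diam}A\le\Lambda/2$.*

Distinct branches are disjoint. Indeed, if $A$ and $A'$ meet and $h\le h'$, then $A\subset A'$ by (B2). If $h=h'$, the reverse inclusion also holds. If $h<h'$, the chain in (B3) stays in $A'$, contrary to (B1).

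The set $S\cap W_a$ determines whether $a$ lies in a branch, and if so, that branch and its height. For (B3), stop the chain at its first point farther than $\Lambda$ from $A$.

**Lemma 6** *W.h.p. the following hold.*

1. *The branches are exactly the classes $A(x)$ with $h(x)>3\epsilon$. The height of $A(x)$ is $h(x)$, and every class with $h(x)>60\epsilon$ is tall.*
2. *Each $X_n\cap Z_\alpha$ is $\Lambda$-connected. For sample points $x\in Z_\alpha$ and $y\in Z_{\alpha'}$ with $\alpha\ne\alpha'$,*
$$0\le u_{X_n}(x,y)-u_{\mathcal A}(\alpha,\alpha')\le2\epsilon.$$

### 3.3 Shapes and Types

Let $A\subset Z$ be finite and $h$-connected. The *shape* $[A,h]$ is the ultrametric space obtained from $\mathfrak T^*(A)$ by adding a base point $*$ at distance $h$ from every point. For a branch, $h$ is its height. Two pointed spaces are *$t$-close* if some correspondence containing $(*,*)$ has distortion at most $t$. These bounds add under composition.

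The *type* $\tau$ of a tall branch is obtained from its shape by rounding distances down to multiples of $5\epsilon$ and identifying points at distance zero. The type also records the component containing the branch. The shape is $5\epsilon$-close to its type.

Let $k(\tau)\ge1$ be the number of points of $\tau$ other than $*$. A finite ultrametric space is determined by the distances between consecutive leaves in a planar drawing of its dendrogram. Hence
$$\#\{\tau:k(\tau)=k\}\le|\mathcal A|L^k.\tag{4}$$

A tall branch $A$ of type $\tau$ splits into $k(\tau)$ parts that are pairwise at least $5\epsilon$ apart. The net of its component is $2\epsilon$-connected, so each part has a net point outside it within $2\epsilon$. These points are distinct and vacant. Therefore
$$\text{at least }k(\tau)\text{ vacant points lie within }2\epsilon\text{ of }A.\tag{5}$$

Let $N_\tau$ count the tall branches of type $\tau$. Let $M_\tau$ count all branches in the component of $\tau$ whose shapes are $40\epsilon$-close to $\tau$. Distinct tall branches give distinct points in (5), so
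$$\sum_\tau EN_\tau\le nq.\tag{6}$$

The following lemma builds a branch with approximately a prescribed shape.

**Lemma 7** *Let $A\subset Z$ be finite and $h$-connected, with $60\epsilon<h\le0.6\Lambda$ and $\operatorname{diam}A\le0.6\Lambda$. Let $a\in A\cap\mathcal N$ and $\rho=d(\cdot,A)$. There is a set*
$$V\subset\{z\in\mathcal N:15\epsilon<\rho(z)<h-3\epsilon\}$$
*such that, whenever $W_a\setminus S=V$, the point $a$ lies in a branch whose shape is $30\epsilon$-close to $[A,h]$.*

### 3.4 Comparing Two Random Dendrograms

Consider independent samples $X_n$ and $X'_{n'}$ from regular spaces whose components are indexed by the same set. Choose scales (2) for each, with the same $L$, and change units of length so that $\epsilon=\epsilon'$. Primes refer to the second sample, and $m$ is a common bound.

**Proposition 8** *Suppose there are numbers $w_\tau>0$, depending on $n$, such that*
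$$EN_\tau\le w_\tau EM'_\tau,\qquad EN'_\tau\le w_\tau EM_\tau,\qquad m\sum_\tau\sqrt{w_\tau}+\theta'nq+\theta n'q'\to0.$$
*Then w.h.p. $d_{GH}\big(\mathfrak T^*(X_n\cap Z_\alpha),\mathfrak T^*(X'_{n'}\cap Z'_\alpha)\big)\le32\epsilon$ for every $\alpha$.*

**Proof** Fix $\tau$ and put $\nu=EM'_\tau$. Order the net and count each branch at its first point $a$. This writes $M'_\tau$ as a sum of indicators, each determined by a window $W'_a$. A window meets at most $m$ windows, and Lemma 3 controls pairs of disjoint ones. Thus
$$\operatorname{Var}M'_\tau\le m\nu+O(\theta')\nu^2.$$
If $\nu=0$, then $N_\tau=0$ almost surely. Otherwise, independence and the inequalities of Markov and Chebyshev give
$$\begin{aligned}P(N_\tau>\sqrt{w_\tau}M'_\tau)&\le P(N_\tau>\sqrt{w_\tau}\,\nu/2)+P(N_\tau\ge1)\,P(M'_\tau<\nu/2)\\&\le2\sqrt{w_\tau}+4mw_\tau+O(\theta')EN_\tau.\end{aligned}$$
Summing and using (6), we find that w.h.p. $N_\tau\le\sqrt{w_\tau}M'_\tau$ for every $\tau$.

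Join a branch of $S$ to a branch of $S'$ if they lie in corresponding components and have $45\epsilon$-close shapes. Let $F$ be a family of tall branches of $S$, and let $G$ be its set of neighbors. Every type occurring in $F$ has $M'_\tau\le|G|$. Hence
$$|F|\le|G|\sum_\tau\sqrt{w_\tau}\le|G|.$$
By the theorem of Hall (1935), some matching covers all tall branches of $S$. By symmetry, another covers all tall branches of $S'$. In a bipartite graph, if a set on one side and a set on the other can each be covered by a matching, then one matching covers both (Mendelsohn and Dulmage, 1958). Take such a matching.

Assume the conclusions of Lemma 6 and fix $\alpha$. For each matched pair take a correspondence of distortion at most $45\epsilon$ between the shapes, reading the base points as $o_\alpha$ and $o'_\alpha$. Relate $o_\alpha$ to $o'_\alpha$, and relate every point of an unmatched class to the opposite base point. Unmatched classes have $h\le60\epsilon$, so every related pair $(x,x')$ satisfies $|h(x)-h'(x')|\le60\epsilon$.

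Two related pairs coming from the same matched pair of branches, or from the same unmatched class, have distortion at most $60\epsilon$. In every other case (3) gives the same bound. The discretized dendrograms are therefore within $30\epsilon$, and (1) adds at most $2\epsilon$. ∎

## 4. A Comparison Theorem for Samples of Equal Size

**Theorem 9** *Let $(Z,d,\mu)$ be regular of dimension $D\ge2$, and let $X_n,X'_n$ be independent i.i.d. samples of size $n$. There are $c,C>0$ such that w.h.p.:*

1. *(Error) $c(\log n/n)^{1/D}\le d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(Z))\le C(\log n/n)^{1/D}$.*
2. *(Upper bound on variability) $d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(X'_n))\le C(\log\log n/n)^{1/D}$.*
3. *(Lower bound on variability) $d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(X'_n))\ge c\,n^{-1/D}$.*

**Remark 10 (Meaning of the bounds)** By Fubini's theorem, $X'_n$ can be replaced in assertion 2 by a suitable deterministic set. The sample dendrogram thus concentrates around a fixed tree at a scale much smaller than its error. To first order, the error is entirely bias.

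Assertions 1 and 3 are proved in Appendix B. Assertion 2 follows from the next estimate, which says that an approximate copy of a tall branch is far more likely than the branch itself. Its proof is a local modification argument of the kind familiar in percolation (Newman and Schulman, 1981).

**Proposition 11** *If $qm\to0$, then $EN_\tau\le4m(2qm)^{k(\tau)}EM_\tau$ for every type $\tau$.*

**Proof** Fix $a\in\mathcal N$. Let $T$ be a value of $W_a\setminus S$ for which $a$ lies in a tall branch $A$ of type $\tau$, and let $h$ be its height. Lemma 7 supplies a set $V=V(T)$.

Every net point with $0<d(z,A)<h$ is vacant, so $V\subset T$. By (5), $j=|T\setminus V|\ge k(\tau)$. By Lemma 3,
$$P(W_a\setminus S=T)\le2(2q)^jP(W_a\setminus S=V).$$
For given $V$ and $j$ there are at most $m^j$ sets $T$. The events $\{W_a\setminus S=V\}$ are disjoint for distinct $V$, and on each of them $a$ lies in a branch counted by $M_\tau$. Summing over $V$ and $j\ge k(\tau)$ gives
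$$P(a\text{ lies in a branch counted by }N_\tau)\le4(2qm)^{k(\tau)}P(a\text{ lies in a branch counted by }M_\tau).$$
Now sum over $a$. Each branch has between $1$ and $m$ points. ∎

**Proof** [Proof of Theorem 9, assertion 2] Take $\epsilon=(K'\log\log n/n)^{1/D}$ and $L=\lceil\log n\rceil$. Then (2) holds, $m=O((\log n)^D)$, and $q=(\log n)^{-K'/(2^Dc_0)}$. With $w_\tau=4m(2qm)^{k(\tau)}$, (4) gives
$$m\sum_\tau\sqrt{w_\tau}\le2|\mathcal A|m^{3/2}\sum_{k\ge1}\big(L\sqrt{2qm}\big)^k.$$
For $K'$ large, both this sum and $\theta nq$ tend to zero. Propositions 8 and 11 give a correspondence of distortion at most $64\epsilon$ in each component. By Lemma 6(2), their union satisfies the same bound. ∎

## 5. Universality and Calibration of $\mathfrak T^*$

Let $\omega_D$ be the volume of the Euclidean unit ball. For a smooth space put
$$r_n=\Big(\frac{\log n}{\omega_D\,n\min f}\Big)^{1/D}.$$

### 5.1 A Universality Result

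**Theorem 12** *For every $D\ge2$ there are deterministic finite ultrametric spaces $U_n$, with $\operatorname{diam}U_n\to1$, that have the following property. For every connected smooth space of dimension $D$, and every sequence $n'=n'(n)$ with $\log n'/\log n\to1$,*
$$d_{GH}\big(r_{n'}^{-1}\mathfrak T^*(X_{n'}),U_n\big)\to0\quad\text{in probability.}$$

For instance, take samples of size $n$ from a sphere and a torus of the same dimension $D\ge2$, with continuous densities having the same positive minimum. Their dendrograms have diameter about $r_n$ and lie within $o(r_n)$ of each other. We do not assert that the sequence $U_n$ converges.

### 5.2 Samples of Different Sizes

**Corollary 13** *Let $(Z,d,\mu)$ be smooth of dimension $D\ge2$, not necessarily connected. Let $X_n$ and $X'_{n'}$ be i.i.d. samples from $\mu$, with arbitrary dependence between them, and suppose $n'/n\to\lambda\in(0,\infty)$. Then, in probability,*
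$$\frac{d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(Z))}{r_n}\to\frac12,\qquad \frac{d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(X'_{n'}))}{d_{GH}(\mathfrak T^*(X_n),\mathfrak T^*(Z))}\to\big|1-\lambda^{-1/D}\big|.$$
*The size $n'$ may be random, provided that $n'/n\to\lambda$ in probability and $X'_{n'}$ is i.i.d. with law $\mu$ given $n'$.*

Both examples below are in the setting of Corollary 13.

**Example 2 (Subsampling)** Let the second sample consist of the first $\lfloor n/2^D\rfloor$ observations of $X_n$. The ratio tends to $1$. When $D$ is known, this comparison estimates the error consistently without new data.

**Example 3 (The bootstrap)** A bootstrap resample contains $(1-e^{-1}+o(1))n$ distinct observations, and these are i.i.d. given their number. The ratio tends to
$$(1-e^{-1})^{-1/D}-1<0.26.$$
The same limit holds, in probability, for each fixed conditional quantile given $X_n$. Consider the $d_{GH}$-ball around $\mathfrak T^*(X_n)$ whose radius is the bootstrap quantile of the distance at any fixed level in $(0,1)$. It contains $\mathfrak T^*(Z)$ with probability tending to zero.

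## 6. Discussion

On regular spaces, comparing samples of equal size understates the error of single linkage by an unbounded factor. On smooth spaces, comparing samples of different sizes recovers the error up to an explicit constant. These statements are asymptotic, and the unbounded factor grows slowly.

We have not determined the exact order of the variability: the bounds in Theorem 9 differ by $(\log\log n)^{1/D}$. This factor appears because each leaf of a type involves polylogarithmically many choices, which Proposition 11 pays for by filling one cell.

We also leave open the case $D=1$, where there is no trunk, and the analogue of Theorem 12 for manifolds with boundary.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathfrak T^*,\ u_X$ | Single linkage and its ultrametric, §2 |
| $Z_\alpha,\ u_{\mathcal A}$ | Components and limiting ultrametric, §2 |
| $\epsilon,\ \Lambda=L\epsilon$ | Cell scale and window scale, §3.1 |
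| $\mathcal N,\ S,\ W_a$ | Net, its occupied part, and a window, §3.1 |
| $m,\ q,\ \theta$ | Bounds on window size, vacancy probability and dependence, §3.1 |
| $[A,h],\ \tau,\ k(\tau)$ | Shape, type, and number of leaves of a type, §3.3 |
| $N_\tau,\ M_\tau$ | Numbers of branches of type $\tau$ and close to $\tau$, §3.3 |
| $r_n,\ U_n$ | Scale of the error and universal spaces, §5 |

## Appendix B. Proofs

We repeatedly use one observation. Suppose $p$ events depend on the points in $p$ disjoint Borel sets, and each has probability at least $\pi$ under a Poisson process of intensity $n\mu$. That process has exactly $n$ points with probability at least $1/(3\sqrt n)$. Therefore
$$P(\text{none of the events occurs for }X_n)\le3\sqrt n\,e^{-p\pi}.\tag{7}$$

**Proof** [Proof of Lemma 3] The product is the probability of the same event for the Poisson process. Let $p$ be the total mass of the cells of $W$, and put $J=(\log n)^{D+2}$. By (2), both $np$ and $m$ are $o(J)$.

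Given that $j$ points fall in these cells, their law is the same in both models. For $j\le J$, the ratio of the two probabilities of this count is
$$\frac{n!}{(n-j)!\,n^j}(1-p)^{n-j}e^{np}=1+O(J^2/n).$$
In either model the count exceeds $J$ with probability at most $(enp/J)^J\le e^{-J}$. The product in the statement is at least $e^{-np}2^{-2m}=e^{-o(J)}$, so these tails contribute a relative error $o(\theta)$. ∎

For Lemma 4 we fill in holes, as is customary in continuum percolation (Penrose, 2003).

**Lemma 14** *Let $Y$ be a component of a regular space. There is $C_1\ge1$ with the following property for all small $t$. Any finite family of disjoint compact connected sets $H_i\subset Y$ of diameter at most $t$ is covered by finitely many disjoint compact sets of diameter at most $C_1t$ whose union has connected complement.*

**Proof** Using a finite atlas, choose $H_i\subset P_i\subset G_i$ with $\operatorname{diam}G_i\le C_1t$ as follows. In a chart, $P_i$ is a closed ball and $G_i$ is the concentric open ball of twice the radius, both centered in and intersected with the half-space. Then $G_i$ is contractible. Since $D\ge2$, the shell $G_i\setminus P_i$ is path-connected. Rerouting paths through this shell shows that $Y\setminus P_i$ is connected.

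Let $O_i$ be the component of $Y\setminus H_i$ containing $Y\setminus P_i$, and put $\hat H_i=Y\setminus O_i\subset P_i$. This set is compact. It is connected, because every component of $Y\setminus H_i$ has closure meeting $H_i$.

These sets are nested or disjoint. For $i\ne j$, the connected set $H_j$ lies in $O_i$ or in $\hat H_i$. In the second case $O_i$ misses $H_j$ and is too large to lie in $P_j$, so $O_i\subset O_j$ and $\hat H_j\subset\hat H_i$. The same holds with $i$ and $j$ exchanged. In the remaining case $H_j\subset O_i$ and $H_i\subset O_j$. Then $\hat H_i$ misses $H_j$ and meets $O_j$, so it lies in $O_j$.

Keep the maximal sets $\hat H_i$, and let $\Omega$ be the complement of their union. The set $G_i\setminus\hat H_i$ is path-connected, since a path in $O_i$ leaving $P_i$ reaches the shell before it leaves $G_i$. Hence the relative singular homology group $\mathrm H_1(G_i,G_i\setminus\hat H_i)$ vanishes. By excision,
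$$\mathrm H_1(Y,\Omega)\cong\bigoplus_i\mathrm H_1(Y,Y\setminus\hat H_i)\cong\bigoplus_i\mathrm H_1(G_i,G_i\setminus\hat H_i)=0.$$
The exact sequence of $(Y,\Omega)$ gives $\tilde{\mathrm H}_0(\Omega)=0$. ∎

**Proof** [Proof of Lemma 4] Join net points at distance at most $4\epsilon$. By (R3), the degrees are bounded by a constant $\Delta$. Let $C_1$ work for all components and put $\ell=\lfloor L/(16C_1)\rfloor$. The probability that some connected set of $\ell$ net points is vacant is at most $n(e\Delta q)^\ell\le nq^{\ell/2}$. This tends to zero if $K$ in (2) is large. Assume there is no such set.

For each vacant $z$, use (R2) to choose a compact connected set between $B(z,\epsilon)$ and $B(z,2\epsilon)$. The components of the union of these sets have diameter at most $4\ell\epsilon$. In $Z_\alpha$, Lemma 14 covers them by disjoint compact sets of diameter at most $\Lambda/4$, with connected complement $\Omega$.

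Let $S_\alpha$ consist of the net points $z$ for which $B(z,\epsilon)$ meets $\Omega$. None is vacant, and $S_\alpha$ is $2\epsilon$-connected. A path of diameter greater than $\Lambda/4$ cannot lie in the disjoint union of the covering sets, so it meets $\Omega$. ∎

**Proof** [Proof of Lemma 6] Work on the event of Lemma 4, which has two consequences.

(i) Every point of $Z_\alpha$ is within $\Lambda/2$ of $S_\alpha$. To see this, follow a path from the point until it reaches distance $\Lambda/3$. In particular $h(x)\le\Lambda/2$, and $\operatorname{diam}S_\alpha$ is bounded away from zero.

(ii) If $3\epsilon\le t\le\Lambda$, a $t$-connected subset of $Z_\alpha$ of diameter greater than $\Lambda/4$ is at distance at most $t$ from $S_\alpha$. Indeed, joining the steps of a chain by paths of length at most $t+\epsilon$ bounds this distance by $(t+\epsilon)/2+\epsilon\le t$.

Suppose $h=h(x)>3\epsilon$. The class $A(x)$ is $t$-connected for some $t\in[3\epsilon,h)$, and its distance to the rest of $S$ is $h$. Its diameter is at most $\Lambda/4$, since otherwise (ii) gives $h\le t$. A chain to $o_\alpha$, continued along $S_\alpha$, verifies (B3). So $A(x)$ is a branch, and it is tall if $h>60\epsilon$.

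Conversely, let $A\ni x$ be a branch of height $h$. By (B3) and (ii), $h(x)\le h$. Also $o_\alpha\notin A$, since otherwise $S_\alpha\subset A$, contrary to (B1). Hence $h(x)=h$, and (B2) gives $A=A(x)$.

For assertion 2, (i) shows that $X_n\cap Z_\alpha$ is $(\Lambda/2+2\epsilon)$-connected. For each pair of components fix two points realizing their distance. W.h.p. each of these finitely many points is within $\epsilon$ of the sample. This gives the upper bound on $u_{X_n}$. The lower bound follows by listing the components visited by a chain. ∎

**Proof** [Proof of Lemma 7] Put $A'=\{z\in\mathcal N:\rho(z)\le15\epsilon\}$. From a path leading far away from $A$, extract a subpath that starts at a point $w$ with $\rho(w)=h-8\epsilon$, ends where $\rho=2\Lambda$, and has $\rho$ between these values throughout. Let $\Gamma$ be the set of net points within $\epsilon$ of this subpath. It is a $2\epsilon$-connected subset of $W_a$, and $\rho\ge h-9\epsilon$ on it. Define
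$$V=\{z\in\mathcal N:15\epsilon<\rho(z)<h-3\epsilon\}\setminus\Gamma,$$
and suppose $W_a\setminus S=V$. Then $A'\cup\Gamma\subset S$.

A path of length at most $h-7\epsilon$ joins $A$ to $w$. Its point at arclength $14\epsilon$ is within $\epsilon$ of $A'$, and $w$ is within $\epsilon$ of $\Gamma$. Therefore
$$h-24\epsilon\le h':=d(A',\Gamma)\le h-19\epsilon.$$
Every point of $S\setminus(A'\cup\Gamma)$ has $\rho\ge h-3\epsilon$, so it is at least $h-18\epsilon$ from $A'$. Thus $h'=d(A',S\setminus A')$. Condition (B1) holds because $L\ge100$, and $\Gamma$ provides the chain in (B3).

For (B2), write $A'$ as the union of the sets $\mathcal N\cap B(x,15\epsilon)$, $x\in A$. Each has diameter at most $30\epsilon$. If $x,y\in A$ and $d(x,y)\le h$, remove arclength $14\epsilon$ from both ends of a path of length at most $h+\epsilon$ between them. (If the path is too short, use its midpoint.) This shows that the sets for $x$ and $y$ are within $h-25\epsilon$ of each other. Since $30\epsilon\le h-25\epsilon<h'$, (B2) holds.

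Finally, relate points of $A$ and $A'$ at distance at most $15\epsilon$. This correspondence has distortion at most $30\epsilon$, also after single linkage, and $|h-h'|\le24\epsilon$. ∎

### B.1 The Rest of the Proof of Theorem 9

**Proof** [Proof of assertion 1] The upper bound follows from Theorem 1 and (R3).

For the lower bound put $t=c(\log n/n)^{1/D}$. Consider the event that $B(z,2t)$ contains exactly one sample point and that this point lies in $B(z,t)$. For small $c$, its Poisson probability is at least $n^{-1/2}$. There are $n^{1-o(1)}$ disjoint balls of radius $2t$. Split them evenly into $|\mathcal A|+1$ groups and apply (7) to each.

W.h.p. there are then $|\mathcal A|+1$ sample points, each at distance at least $t$ from the rest of the sample. Any correspondence with $\mathcal A$ relates two of them to the same point, so its distortion is at least $t$. ∎

For assertion 3 we need the standard fact that thin annuli have small mass (compare Buckley, 1999). Put $s=n^{-1/D}$.

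**Lemma 15** *There is a function $\psi$, with $\psi(\eta)\to0$ as $\eta\to0$, such that for each small $\eta>0$, all large $n$, all $x\in Z$ and all $t\le3s$,*
$$\mu\{y:|d(x,y)-t|\le\eta s\}\le\psi(\eta)s^D.$$

**Proof** If $t\le\sqrt\eta\,s$, use (R3). Otherwise let $8\eta s\le\sigma\le t/4$, and take a maximal $8\sigma$-separated subset of the annulus. Move each of its points by arclength $2\sigma$ along a path to $x$ of length at most $t+2\eta s$.

The balls of radius $\sigma/2$ around the new points are disjoint and lie in the shell $\{t-3\sigma<d(x,\cdot)<t-\sigma\}$. By (R3), the annulus has at most $16^Dc_0^2$ times the mass of this shell. The admissible values $\sigma=3^{-i}t/4$ give at least $c\log(1/\eta)$ disjoint shells in $B(x,3s)$. Hence the annulus has mass $O(s^D/\log(1/\eta))$. ∎

**Proof** [Proof of assertion 3] We find a part of $\mathfrak T^*(X_n)$ with about $\log n$ independent merge heights and few symmetries, and show that the second dendrogram has no accurate copy of it.

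*The configuration.* Let $\phi$ be a $\kappa$-bi-Lipschitz embedding of a Euclidean $D$-ball in $Z$, with $\kappa\ge1$. Fix an integer $g\ge10\kappa^2$ and put $b=2g$. Let $F_0=\{0\}\subset\mathbb R$. Let $F_j$ consist of $b$ translates of $F_{j-1}$ in a row, starting at $0$, with gaps $g^j$. Then $\operatorname{diam}F_j\le b^{j+1}$.

The set $F_J^D$ has $k=b^{DJ}$ points. Call its constituent copies of $F_j^D$ *blocks of level $j$*. They form a $b^D$-ary tree. Each is $g^j$-connected and lies at least $g^{j+1}$ from the rest of $F_J^D$.

For a location $v$ in the chart put $p_e=\phi(v+se)$, $e\in F_J^D$. Consider the event that every $B(p_e,s)$ contains exactly two sample points, and that there are no others in
$$B\big(p_0,(\kappa\sqrt D\,b^{J+1}+g^{J+1})s\big).$$
By (R3), its Poisson probability is at least $e^{-C_2k}$, with $C_2$ independent of $J$. Take the largest $J$ with $C_2k\le\frac12\log n$, so that $k\ge c\log n$. There are $n^{1-o(1)}$ locations whose large balls are disjoint. By (7), w.h.p. the event occurs at one of them. Take the first, and let $Y$ be its set of $2k$ sample points.

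Condition on $X'_n$ and, for each observation of $X_n$, on which of all these balls contain it. The distances $t_e\le2s$ between the two points in $B(p_e,s)$ are then independent. By Lemma 15 and (R3), each lies within $\eta s$ of any prescribed value with probability at most $c_0\psi(\eta)$.

*Counting possible copies.* The set $Y$ inherits the blocks. Let $x\in Y$, $y\in X_n$ and $0\le j\le J$. If $y$ is in the level $j$ block of $x$, then $u_{X_n}(x,y)\le3\kappa g^js$. Otherwise $u_{X_n}(x,y)\ge8\kappa g^js$.

Suppose a correspondence between the two dendrograms has distortion at most $\eta s$, where $\eta\le1$. By these gaps, it carries distinct level $j$ blocks of $Y$ onto distinct clusters of $\mathfrak T^*(X'_n)$ at height $5\kappa g^js$. It therefore induces an isomorphism from the tree of blocks onto the tree of these clusters inside one top cluster. Moreover, $t_e$ is within $\eta s$ of the ultrametric diameter of the cluster assigned to $e$.

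There are at most $n$ top clusters, and at most $((b^D)!)^k$ isomorphisms for each. The conditional probability that such a correspondence exists is thus at most
$$n\big((b^D)!\,c_0\psi(\eta)\big)^k.$$
Since $k\ge c\log n$, this tends to zero for a sufficiently small fixed $\eta$. ∎

### B.2 The Proofs of Theorem 12 and Corollary 13

**Proof** [Proof of Theorem 12] Take independent samples $X_n$ and $X'_{n'}$ from two connected smooth spaces of dimension $D$, with $n'=n^{1+o(1)}$. Fix $0<\delta<1/60$. Use the scales $\epsilon=\delta r_n$ and $\epsilon'=\delta r'_{n'}$, with a constant $L$ large enough for (2). Then $m$ and the number of types are bounded, and $q,q'\le n^{-c}$. All constants may depend on $\delta$.

Divide the metrics by $r_n$ and $r'_{n'}$, so that $\epsilon=\epsilon'=\delta$. Write $\operatorname{vol}$ for the rescaled Riemannian volume divided by $\omega_D$. Then $n\mu(E)\ge\operatorname{vol}(E)\log n$. On balls of bounded rescaled radius, normal coordinates change distances and volumes by factors $1+o(1)$, uniformly in the center.

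*Step 1: an upper bound on $EN_\tau$.* There are $O(n)$ pairs $(A,h)$ that can occur as a tall branch and its height. For such a pair put $\rho=d(\cdot,A)$ and
$$v(A,h)=\operatorname{vol}\{\delta<\rho<h-\delta\}\le(2\Lambda)^D.$$
If the pair occurs, this region contains no sample point, which has probability at most $n^{-v(A,h)}$.

Fix a type $\tau$ that can occur. Choose a pair $(A,h)$ of this type minimizing $v(A,h)$, and call the minimum $v$. Then
$$EN_\tau=O(n^{1-v}).\tag{8}$$

*Step 2: a lower bound on $EM'_\tau$.* Choose $\gamma>0$ with $\gamma(2\Lambda)^D\le\delta^D/2$. There are $n^{1-o(1)}$ net points $a'$ of the second space such that $f'\le(1+\gamma)\min f'$ on $B(a',6\Lambda)$.

Fix $a\in A$. For each such $a'$, identify normal coordinates at $a$ and $a'$ to obtain a map $\varphi$ with $\varphi(a)=a'$. The set $\varphi(A)$ is $(h+\delta/2)$-connected, and $[\varphi(A),h+\delta/2]$ is $\delta$-close to $[A,h]$. Apply Lemma 7 to it. The cells of the resulting set $V$ lie in
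$$\{14\delta<d'(\cdot,\varphi(A))<h-3\delta/2\}\subset\varphi\big(\{13\delta<\rho<h-\delta\}\big).$$
The omitted region $\{\delta<\rho\le13\delta\}$ contains a ball of radius $\delta$, centered at a point where $\rho=7\delta$. So these cells have total volume at most $v-\delta^D+o(1)$. By Lemma 3,
$$P(W'_{a'}\setminus S'=V)\ge n^{-(1+\gamma)(v-\delta^D)-o(1)}\ge n^{-v+\delta^D/2-o(1)}.$$
On this event $a'$ lies in a branch whose shape is $36\delta$-close to $\tau$. Summing over $a'$ and dividing by $m$ gives
$$EM'_\tau\ge n^{1-v+\delta^D/2-o(1)}.$$

With (8) and the symmetric argument, this verifies the hypotheses of Proposition 8 for $w_\tau=n^{-\delta^D/3}$. Since $\delta$ is arbitrary,
$$d_{GH}\big(r_n^{-1}\mathfrak T^*(X_n),(r'_{n'})^{-1}\mathfrak T^*(X'_{n'})\big)\to0\quad\text{in probability.}\tag{9}$$

*Step 3: the diameter.* This step is Penrose's law for the longest edge, which we derive in the form needed here. The Brunn-Minkowski inequality in normal coordinates gives $v(A,h)\ge(h-2\delta)^D-o(1)$. By Step 1, w.h.p. no tall branch has $h>1+3\delta$. By Lemma 6 and (1), the rescaled dendrogram has diameter at most $1+5\delta$.

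Conversely, there are $n^{1-o(1)}$ disjoint balls $B(z,1-\delta)$ on which $f\le(1-\delta)^{-1}\min f$. Consider the event that such a ball contains exactly one sample point and that this point lies in $B(z,\delta)$. Its Poisson probability is at least $n^{-1+\delta-o(1)}$. By (7), w.h.p. the diameter is at least $1-2\delta$. Hence the rescaled diameter tends to $1$ in probability.

*Step 4: the choice of $U_n$.* Let $Y_n,Y'_n$ be the rescaled dendrograms of two independent uniform samples of size $n$ from a flat $D$-torus. By (9) and Step 3, there are $\delta_n\to0$ such that, with probability at least $1-\delta_n$,
$$d_{GH}(Y_n,Y'_n)\le\delta_n\quad\text{and}\quad|\operatorname{diam}Y'_n-1|\le\delta_n.$$
By Fubini's theorem, the same holds with $Y'_n$ replaced by one of its values $U_n$. For any other connected smooth space, compare its sample with the torus sample by (9) and use the triangle inequality. ∎

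**Proof** [Proof of Corollary 13] All error terms are in probability. Theorem 12 holds along every admissible sequence of sample sizes, so by conditioning it also applies to random sizes of order $n$.

Define $r_{n,\alpha}$ using the minimum of $f$ on $Z_\alpha$, so that $r_n=\max_\alpha r_{n,\alpha}$. The set $X_n\cap Z_\alpha$ has $(\mu(Z_\alpha)+o(1))n$ points. Given their number, they are i.i.d. with density $f/\mu(Z_\alpha)$. By Theorem 12,
$$d_{GH}\big(\mathfrak T^*(X_n\cap Z_\alpha),r_{n,\alpha}U_n\big)=o(r_n),$$
$$d_{GH}\big(\mathfrak T^*(X'_{n'}\cap Z_\alpha),\lambda^{-1/D}r_{n,\alpha}U_n\big)=o(r_n).$$
Each statement concerns one sample, so independence is not needed.

By Lemma 6(2), with the scales of §4, the distances between components in either dendrogram are within $o(r_n)$ of $u_{\mathcal A}$. Collapsing each component bounds the error by $(\frac12+o(1))r_n$. Using the identity of $U_n$ in each component bounds the variability by $(\frac12|1-\lambda^{-1/D}|+o(1))r_n$.

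For the lower bounds, consider the largest distance below $t_0/2$ in $\mathfrak T^*(X_n)$, $\mathfrak T^*(X'_{n'})$ and $\mathfrak T^*(Z)$. Its values are $(1+o(1))r_n$, $(\lambda^{-1/D}+o(1))r_n$ and $0$. All larger distances in these spaces exceed $t_0$. A correspondence of distortion less than $t_0/2$ therefore changes this quantity by at most its distortion, which gives the matching lower bounds. ∎

## References

S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *Conference on Learning Theory*, 2006.

O. Bobrowski and P. Skraba. Universality in random persistent homology and scale-invariant functionals. arXiv preprint, 2024.

S. M. Buckley. Is the maximal function of a Lipschitz function continuous? *Annales Academiae Scientiarum Fennicae Mathematica*, 24, 1999.

G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research*, 11:1425–1470, 2010.

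F. Chazal, M. Glisse, C. Labruère, and B. Michel. Convergence rates for persistence diagram estimation in topological data analysis. *Journal of Machine Learning Research*, 16, 2015.

B. T. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, and A. Singh. Confidence sets for persistence diagrams. *Annals of Statistics*, 42, 2014.

P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10, 1935.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *Journal of Statistical Physics*, 26, 1981.

M. D. Penrose. A strong law for the longest edge of the minimal spanning tree. *Annals of Probability*, 27, 1999.

M. D. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

M. D. Penrose and X. Yang. Fluctuations of the connectivity threshold and largest nearest-neighbour link. arXiv:2406.00647, 2024.
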